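# Tube-Based Model Predictive Control with Invariant Terminal Sets: An Exact Stability Condition for LPV Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers tube-based MPC for constrained LPV systems whose periodic terminal sets are only required to be invariant. For convex, recursively feasible tube constraints, a causal controller is given that has one scalar of memory and needs no terminal cost. It is uniformly exponentially stabilizing on a family of scheduling signals if and only if the feasible states can be steered uniformly towards the origin by tube-feasible inputs chosen with full knowledge of the future signal. Periodic contractivity implies this condition, but is not implied by it. In the decay estimate, each step of foresight is paid for by a factor $\delta$. With $n_u$ inputs, every $\delta<1/(n_u+1)$ is attainable, and no causal controller can guarantee $\delta>1/(n_u+1)$ in general. For homothetic tubes and affine parameter dependence, including in the input matrix, the input is obtained from the central path of a linear program whose size is linear in the horizon. On a family of examples this program has polynomial size, whereas every periodically contractive sequence of polytopes has exponentially many vertices and facets.

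## 1. Introduction

A *linear parameter-varying* (LPV) system $x(k+1)=A(\theta(k))x(k)+B(\theta(k))u(k)$ depends on a scheduling variable $\theta$ whose present value is measured and whose future is uncertain. *Tube model predictive control* (TMPC) enforces constraints on such a system by planning a sequence of sets that contains all possible future states. Invariance of the terminal set makes the planning problem recursively feasible. Convergence is usually obtained from two further ingredients: contraction of the terminal set, and a terminal cost that decreases in the worst case.

Hanema, Lazar and Tóth [1] weakened the first ingredient. For constant $B$, they proved asymptotic stability when the terminal sets form a periodic sequence that contracts by a factor $\lambda<1$ per period. Their terminal weight diverges as $\lambda\to1$. Their later heterogeneous tubes [2] allow richer cross sections and a parameter-varying $B$, and again assume a contractive terminal set. The schemes of [3,4,5] start from a robustly stabilizing feedback. Configuration-constrained tubes [6,7] optimize the shape of the cross sections and use a Lyapunov descent condition on sets. All these stability arguments cover every scheduling signal at once. They cannot give convergence from a neighborhood of the origin if the plant loses stabilizability at some value of $\theta$, however rarely that value occurs.

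This paper removes both ingredients from the stability theorem of [1]. The tube constraints are kept, but they are scaled by a nonincreasing level, and the input is chosen at a central point of the admissible set instead of at an exact optimizer. The contributions are as follows.

- For invariant terminal sets and convex, recursively feasible tube constraints, Theorem 7 gives a necessary and sufficient condition for uniform exponential stability. If any rule for selecting feasible tubes makes the origin uniformly attractive on the feasible set, then the proposed controller stabilizes it exponentially. The competing rule may use any cost and may know the entire future of $\theta$.
- For constant $B$ and homothetic tubes, Theorem 11 reduces the condition to the vertices of finitely many polytopes. For signals in a compact subset of the relative interior of the scheduling set, it suffices that contraction is possible along *one* scheduling sequence.
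- Proposition 13 shows that the factor paid for causality is optimal. Proposition 14 shows that invariance can save exponentially many vertices and facets over periodic contraction, even for plants that are stabilizable for all scheduling signals.

Several underlying ideas have precedents. Werner and Průša [8] showed that relative-interior choices are no worse than any others in block-coordinate minimization. The induction behind Theorem 7 is a quantitative version of that principle for controlled dynamics. Related devices are randomization over all safe moves in games [9], centroid updates in consensus [10], and damping control [11]. For autonomous systems with an invariant polyhedron, convergence was characterized through its faces in [12]. Lyapunov constraints [13] and barrier functions [14] are established tools in MPC. To the best of my knowledge, the equivalence with noncausal control and its optimal constant are new.

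Section 2 fixes the setting, and Section 3 gives the controller and the main result. Section 4 treats the implementation, and Section 5 contains examples and lower bounds. Proofs are collected in the Appendix.

## 2. Preliminaries

### 2.1 Notation and basic definitions

We write $\|\cdot\|$ for the $\infty$-norm and $\oplus$ for Minkowski addition. A PC-set is a compact convex set with the origin in its interior. If $S$ is closed and convex with the origin in its interior, its gauge $\psi_S(x)=\inf\{\gamma>0\mid x\in\gamma S\}$ is finite and sublinear, and $S=\{x\mid\psi_S(x)\le1\}$.

**Definition 1.** Let $\delta\in(0,1)$. A point $p$ of a convex set $K$ is *$\delta$-central* if for every $y\in K$ there is $y'\in K$ with $p=\delta y+(1-\delta)y'$.

The Minkowski–Radon inequality [15] states that the centroid of a nonempty compact convex subset of $\mathbb R^m$, taken in its affine hull, is $1/(m+1)$-central.

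### 2.2 Problem setup

The system is
$$x(k+1)=f_k(x(k),u(k)),\qquad f_k(x,u):=A(\theta(k))x+B(\theta(k))u,\tag{1}$$
with constraints $x\in\mathbb X\subset\mathbb R^{n_x}$ and $u\in\mathbb U\subset\mathbb R^{n_u}$, and with $\theta(k)\in\Theta$.

**Assumption 2.** Both $x(k)$ and $\theta(k)$ are measured. The sets $\mathbb X,\mathbb U$ are polytopic PC-sets, $\Theta$ is a polytope with $q$ vertices, and $A(\cdot),B(\cdot)$ are affine.

Stabilizability is not assumed. Fix a horizon $N\ge1$. As in [1], the controller receives at time $k$ sets $\Theta_{0|k},\dots,\Theta_{N-1|k}\subseteq\Theta$, each the convex hull of $q$ points, with
$$\Theta_{0|k}=\{\theta(k)\},\qquad \Theta_{i|k+1}\subseteq\Theta_{i+1|k}\quad(0\le i\le N-2).$$
The sequence of these data over all $k$ is called a *record*. A record is *plain* if $\Theta_{i|k}=\Theta$ for all $i\ge1$.

### 2.3 Finite-step invariance

Let $M\ge1$, $\lambda\in[0,1]$ and $\sigma(k)=k\bmod M$. Put $\lambda_k=\lambda$ if $\sigma(k)=M-1$, and $\lambda_k=1$ otherwise.

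**Definition 3.** Polytopic PC-sets $S_0,\dots,S_{M-1}\subseteq\mathbb X$ form an *$(M,\lambda)$-sequence* if there are maps $\kappa_i:S_i\times\Theta\to\mathbb U$ such that
$$A(\theta)x+B(\theta)\kappa_i(x,\theta)\in\lambda_iS_{\sigma(i+1)}\qquad\text{for all }x\in S_i,\ \theta\in\Theta.$$

The contractive sequences of [1] have $\lambda<1$. From now on an $(M,\lambda)$-sequence is fixed, and $\lambda=1$ is allowed. Choose $r,b>0$ such that every $S_i$ contains the ball of radius $r$ and $\mathbb X$ lies in the ball of radius $b$.

## 3. TMPC with invariant terminal conditions

A *feasible tube* from $x$ at time $k$ consists of sets $X_0=\{x\},X_1,\dots,X_N$ and control laws $\Pi_i:X_i\times\Theta_{i|k}\to\mathbb U$, taken from a chosen parameterization, such that
$$A(\theta)y+B(\theta)\Pi_i(y,\theta)\in X_{i+1}\cap\mathbb X\quad\forall (y,\theta)\in X_i\times\Theta_{i|k},\ i<N,\qquad X_N\subseteq S_{\sigma(k+N)}.\tag{2}$$
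These are the constraints of [1]. Let $Z_k$ be the set of pairs $(x,u)$ such that some feasible tube from $x$ has first input $u$. Its projection $F_k$ onto $x$ is the feasible set. Both sets depend only on data available at time $k$.

For a given record, an *admissible path* from $x\in F_k$ is a sequence $(y_t,v_t)\in Z_t$, $t\ge k$, with $y_k=x$ and $y_{t+1}=f_t(y_t,v_t)$. No causality is required of such a path.

**Assumption 4.** For every record and every $k$:

1. $Z_k$ is closed and convex, and $f_k(Z_k)\subseteq F_{k+1}$.
2. If $u\in\mathbb U$ and $f_k(x,u)\in S_{\sigma(k+1)}$, then $(x,u)\in Z_k$.
3. From every $x\in F_k$, some admissible path has $y_{k+N}\in S_{\sigma(k+N)}$.

Section 4 verifies this assumption for homothetic tubes. By item 2, the origin is interior to $Z_k$ and $S_{\sigma(k)}\subseteq F_k$. Let $\varphi_k$ be the gauge of $Z_k$. Then $\psi_k(x):=\min_u\varphi_k(x,u)$ is the gauge of $F_k$, where the minimum exists because $\varphi_k(x,u)\ge\psi_{\mathbb U}(u)$. By homogeneity,
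$$\max\{\psi_{k+1}(f_k(x,u)),\ \psi_{\mathbb X}(f_k(x,u)),\ \psi_{\mathbb U}(u)\}\le\varphi_k(x,u),\qquad \psi_k(x)\le\psi_{S_{\sigma(k)}}(x)\le\frac{\|x\|}{r}.\tag{3}$$

The controller has parameters $\delta\in(0,\frac12]$, $a\in(0,1)$ and $L\ge2/r$. It stores a level $\gamma_k$ and is started at a time $k_0$ with $\gamma_{k_0-1}=1$. At time $k$, with $x=x(k)$, it forms
$$\bar\gamma_k=\min\{\gamma_{k-1},L\|x\|\},\qquad K_k=\{(\gamma,u)\mid\varphi_k(x,u)\le\gamma\le\bar\gamma_k\}.\tag{4}$$
It then selects any $(\gamma_k,u(k))\in K_k$ such that
$$\varphi_k\big((x,u(k))-\delta(x,v)\big)\le\gamma_k-\delta\bar\gamma_k\quad\text{whenever }\varphi_k(x,v)\le\bar\gamma_k,\tag{5}$$
$$\gamma_k\le(1-a)\bar\gamma_k+a\psi_k(x).\tag{6}$$
Condition (5) says that the applied input contains a share $\delta$ of every available input. Condition (6) lowers the level whenever there is room to do so.

**Lemma 5.** Let Assumption 4 hold and let $\psi_k(x)\le\bar\gamma_k$.

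1. Every $\delta$-central point of $K_k$ satisfies (5)–(6) with $a=\delta$.
2. Let (6) hold with equality, and let $u(k)$ be the centroid of $\{u\mid\varphi_k(x,u)\le\gamma_k\}$. Then (5) holds with $\delta=(1-a)/(n_u+1)$.

Either rule may be used in what follows.

**Proposition 6.** Let Assumption 4 hold and let $x(k_0)\in F_{k_0}$. Then, for all $k\ge k_0$, we have $\psi_k(x(k))\le\bar\gamma_k\le1$, $u(k)\in\gamma_k\mathbb U$ and $x(k+1)\in\gamma_k\mathbb X$. In particular, the controller is recursively feasible.

To describe what is possible with knowledge of the future, define for a given record
$$\mu(k,T)=\sup_{x\in F_k}\ \inf\{\psi_{k+T}(y_{k+T})\mid (y,v)\text{ is an admissible path from }x\in F_k\}\in[0,1].$$
The controller does not know or compute these numbers. The main result is the following.

**Theorem 7.** Let Assumptions 2 and 4 hold, and apply the controller (4)–(6) from $x(k_0)\in F_{k_0}$.

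**(i)** For every record and all $k\ge j\ge k_0$,
$$\|x(k+1)\|\le bL\exp\Big(-\frac a2\sum_{t=j+1}^{k}\ \max_{1\le T\le t-j}\delta^T\big(1-\mu(t-T,T)\big)\Big)\|x(j)\|.\tag{7}$$

**(ii)** For any family $\mathcal R$ of records, the following statements are equivalent.

- **(a)** There are $T\ge1$ and $\bar\mu<1$ such that $\mu(k,T)\le\bar\mu$ for all $k$ and all records in $\mathcal R$.
- **(b)** For every $\eta>0$ there is $T$ such that, for all records in $\mathcal R$, all $k$ and all $x\in F_k\cap\mathbb X$, some admissible path from $x$ has $\|y_{k+T}\|\le\eta$.
- **(c)** The closed loop is *uniformly exponentially stable on $\mathcal R$*: there are $C>0$ and $\rho<1$ such that $\|x(k)\|\le C\rho^{k-j}\|x(j)\|$ for all records in $\mathcal R$, all $k\ge j\ge k_0\ge0$ and all $x(k_0)\in F_{k_0}$.

**(iii)** If $\lambda<1$, these statements hold for the family of all records, with $T=N+M$ and $\bar\mu=\lambda$ in (a).

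Part (i) gives Lyapunov stability along every record, and convergence whenever the sum diverges. Part (iii) gives the conclusion of [1], in exponential form, without a terminal cost or a condition on the stage cost.

Part (ii) shows that the hypothesis cannot be weakened further for the given tube constraints. Every MPC that uses these constraints generates admissible paths. Hence (b) holds as soon as one such MPC, with any cost, is uniformly asymptotically stabilizing on its feasible set.

## 4. Implementation details

Let $\bar s_i^j$ be the vertices of $S_{\sigma(k+i)}$, and let $\bar\theta_i^l$ be the $q$ points that span $\Theta_{i|k}$. As in [1], take $X_i=z_i\oplus\alpha_iS_{\sigma(k+i)}$ with $\alpha_i\ge0$. We add variables $\beta_i\in[0,\alpha_i]$, which assign part of each cross section to the terminal controller. The constraints are
$$\begin{aligned}
&u\in\mathbb U,\qquad f_k(x,u)\in X_1\cap\mathbb X,\qquad X_N\subseteq S_{\sigma(k+N)},\\
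&u_i^{j,l}\oplus\beta_i\mathbb U\subseteq\mathbb U,\qquad p_i^{j,l}\oplus\beta_i\lambda_{k+i}S_{\sigma(k+i+1)}\subseteq X_{i+1}\cap\mathbb X,
\end{aligned}\tag{8}$$
for $1\le i<N$ and all $j,l$, where
$$p_i^{j,l}=A(\bar\theta_i^l)\big(z_i+(\alpha_i-\beta_i)\bar s_i^j\big)+B(\bar\theta_i^l)u_i^{j,l}.$$
If $B$ is not constant, $u_i^{j,l}$ is required to be independent of $l$. The terminal controller may still depend arbitrarily on $\theta$.

All these constraints are linear. For example, $p\oplus cS\subseteq z\oplus\alpha S$ is equivalent to $\psi_S(p-z)\le\alpha-c$. In the *reduced form* of (8), one sets $\beta_i=\alpha_i$ and drops the index $j$. This is a scalar tube propagation in the spirit of [16], and it needs no vertices of the sets $S_i$.

**Lemma 8.** Under Assumption 2, solutions of (8), and of its reduced form, define feasible tubes, and Assumption 4 holds. For constant $B$, the constraints (8) give the same sets $Z_k$ as the parameterization of [1], which is the case $\beta_i=0$.

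To impose a level, multiply $\mathbb X$, $\mathbb U$ and the terminal set on the right-hand sides of (8) by a variable $\gamma\in[0,\bar\gamma_k]$. This gives a polyhedron of size linear in $N$ whose projection onto $(\gamma,u)$ is $K_k$. Add epigraph variables for any convex piecewise linear cost, so that the cost is $c^\top d$ in the vector $d$ of all variables. Since $K_k$ is a polytope, intersection with a sufficiently large box preserves the projection. Call the resulting polytope $D$.

Let $\nu$ bound the number of inequalities of $D$, uniformly in $k$. Let $s_j(d)$, $j\in I$, be the slacks that do not vanish identically on $D$. The remaining inequalities can be identified by one auxiliary linear program [17] and are treated as equalities. The next lemma is a standard central-path estimate.

**Lemma 9.** Let $\varepsilon\in(0,1]$, and let $\Delta>0$ satisfy $\Delta\ge\max_Dc^\top d-\min_Dc^\top d$. The minimizer $d^\star$ of
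$$c^\top d-\frac{\varepsilon\Delta}{\nu}\sum_{j\in I}\log s_j(d)$$
over $D$ satisfies $c^\top d^\star\le\min_Dc^\top d+\varepsilon\Delta$. It is $\delta$-central in $D$ with $\delta=\varepsilon/((1+\varepsilon)\nu)$.

Projections preserve centrality, so Lemmas 5, 8 and 9 give the following.

**Corollary 10.** Under Assumption 2, for any such cost and any fixed $\varepsilon\in(0,1]$, the controller that takes $(\gamma_k,u(k))$ from $d^\star$ is recursively feasible and satisfies Theorem 7.

Thus it suffices to stop an interior-point method on the central path before it reaches the optimum.

*Remark.* Little performance is lost when [1] applies. Take $\lambda<1$, constant $B$, $\beta_i=0$, and the cost of [1] with nonsingular weights $Q,R$. Let $\bar V_k$ be the optimal cost at level $\bar\gamma_k$, and let $\ell_k=\|Qx(k)\|+\|Ru(k)\|$. Suppose the selected tube costs at most $\bar V_k+\eta\ell_k$, with $\eta<1$. The stability proof of [1] shows that shifting a tube lowers its cost by at least $\ell_k$, and by homogeneity the shift preserves the level. Near the origin, the optimal cost at level one is $O(\|x\|)$ and bounds all cross sections and inputs up to a constant. For large $L$, the cap $L\|x\|$ in (4) therefore does not change the optimum. Hence $\bar V_{k+1}\le\bar V_k-(1-\eta)\ell_k$, and $\sum_k\ell_k$ is at most $1/(1-\eta)$ times the initial optimal cost in [1].

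For constant $B$, the stability condition can be stated in terms of vertices. For a plain record, the constraints in (8) that do not contain $(x,u)$ depend on $k$ only through $\sigma(k)$. Let $P_{\sigma(k+1)}$ be the union of the sets $X_1\cap\mathbb X$ over their solutions. Each $P_i$ is a projection of a polyhedron and satisfies $S_i\subseteq P_i\subseteq\mathbb X$, so it is a polytope.

A finite word $\vartheta_0,\dots,\vartheta_{T-1}$ in $\Theta$ *releases* $y_0\in P_i$ if there are inputs $v_t\in\mathbb U$ such that the trajectory $y_{t+1}=A(\vartheta_t)y_t+Bv_t$ satisfies $y_t\in P_{\sigma(i+t)}$ and ends in the interior of $P_{\sigma(i+T)}$.

**Theorem 11.** Let Assumption 2 hold with constant $B$, and use (4)–(6) with the tubes (8).

1. The closed loop is uniformly exponentially stable on all records if and only if, for each vertex of each $P_i$, every infinite sequence of vertices of $\Theta$ has a prefix that releases it.
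2. Let $\Theta'$ be a nonempty compact subset of the relative interior of $\Theta$. The closed loop is uniformly exponentially stable on the records with $\theta(k)\in\Theta'$ for all $k$ if and only if each vertex of each $P_i$ is released by at least one word.

Both conditions remain sufficient if the sets $P_i$ are replaced throughout by the sets $S_i$.

In particular, the conclusion of item 2 holds if a single frozen value of $\theta$ releases all vertices of the terminal sets.

## 5. Examples

The first example is a plant for which no contractive sequence exists.

**Example 12.** Consider
$$x_1^+=x_1+\theta x_2,\qquad x_2^+=u,\qquad\Theta=[0,1],\qquad\mathbb U=[-1,1],$$
with $\mathbb X=S_0=\{x\mid |x_1|\le1,\ |x_1+x_2|\le1\}$. The input $u=0$ makes $S_0$ a $(1,1)$-sequence. Since $\theta\equiv0$ freezes $x_1$, there is no $(M,\lambda)$-sequence with $\lambda<1$.

From $x\in F_k$, put $c=x_1+\theta(k)x_2\in[-1,1]$. The input $-c$ leads to $(c,-c)\in S_0$, and the input $0$ then leads to $((1-\theta(k+1))c,0)$. Thus $\mu(k,1)\le1-\theta(k+1)$, and (7) gives
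$$\|x(k+1)\|\le bL\exp\Big(-\frac{a\delta}{2}\sum_{t=j+1}^k\theta(t)\Big)\|x(j)\|.$$
The state converges whenever $\sum_t\theta(t)=\infty$. If the sum is finite, no controller that respects the constraints achieves convergence from $(1,0)$ at a sufficiently late initial time, because $|x_2|\le2$ on $\mathbb X$.

Exact minimization of the worst-case cost of [1] fails here. Take a plain record, $Q=I$, $R\ne0$, and any nonnegative multiple of $\max_{X_N}\psi_{S_0}$ as terminal cost. Every cross section of a tube from $(c,0)$ contains a point with first coordinate $c$. The constant tube $\{(c,0)\}$ with zero inputs is therefore optimal, and a nonzero first input costs strictly more. The state never moves, for any horizon, even if $\theta\equiv1$.

The rate guaranteed by (7) can be very slow when $T$ is large. The next result shows that this is unavoidable.

**Proposition 13.** For every $m\ge1$ there is a system satisfying Assumption 2, with $n_u=m$, constant $B$, an invariant set $S_0=\mathbb X$ and a state $x(0)\in S_0$, that has the following property. For any times $0=t_0<t_1<\cdots$, with $T_i=t_i-t_{i-1}$, there is a family of plain records such that:

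1. every record in the family has $\mu(t_{i-1},T_i)=0$ for all $i\ge1$;
2. for every causal controller, some record in the family gives
$$\|x(t_J+1)\|\ge\frac1{m+2}\prod_{i=1}^J\big(1-(m+1)^{-T_i}\big)\qquad\text{for all }J.$$

On this family, (7) yields convergence if $\sum_i\delta^{T_i}=\infty$, whereas every causal controller fails on some record if $\sum_i(m+1)^{-T_i}<\infty$. If $1/(m+1)<\delta<1$, both conditions hold for $T_i=\lceil\log(i+1)/\log(1/\delta)\rceil$. Hence no causal controller satisfies (7) with such a $\delta$, whatever positive constants replace $bL$ and $a/2$. By Lemma 5, every $\delta<1/(m+1)$ is attained. The same records show that uniformity in $k$ cannot be dropped from condition (b).

Periodic sets were introduced in [1] to reduce the number of vertices and facets. Contractive polytopes are known to have no complexity bound in terms of the dimension alone [18]. The following result separates invariance from periodic contraction of any period.

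**Proposition 14.** For every $n\ge1$ there is a system satisfying Assumption 2, with $n_x=12n+3$, $n_u=1$, $q=n+8$ and constant $B$, such that:

1. for an explicit $(1,1)$-sequence, the reduced form of (8) has $O(Nn^2)$ variables and constraints, and the closed loop is uniformly exponentially stable on all records;
2. every $(M,\lambda)$-sequence with $\lambda<1$, for any $M$, contains a set with at least $2^n$ vertices and a set with at least $2^{n/2}$ facets.

## 6. Conclusion

For convex, recursively feasible tube constraints, neither contractive terminal sets nor a terminal cost are needed. A central choice of input and a nonincreasing level give uniform exponential stability exactly when tube-feasible inputs chosen with hindsight can make the origin uniformly attractive on the feasible set. The threshold $1/(n_u+1)$ in the decay estimate is optimal. The results concern the disturbance-free system with measured state. The practical speed of convergence has not been studied here.

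## Appendix. Proofs

**Proof of Lemma 5.** Write $\varphi=\varphi_k$, $\bar\gamma=\bar\gamma_k$, $u=u(k)$ and $\psi=\psi_k(x)=\varphi(x,v_*)$. Let $\varphi(x,v)\le\bar\gamma$.

(1) Since $(\bar\gamma,v)\in K_k$, there is $(\gamma',v')\in K_k$ with $(\gamma_k,u)=\delta(\bar\gamma,v)+(1-\delta)(\gamma',v')$. The left-hand side of (5) equals $(1-\delta)\varphi(x,v')\le(1-\delta)\gamma'=\gamma_k-\delta\bar\gamma$. Centrality with respect to $(\psi,v_*)\in K_k$ gives $\gamma_k\le\delta\psi+(1-\delta)\bar\gamma$, which is (6).

(2) Let $\delta_0=1/(n_u+1)$. The input $v'=(1-a)v+av_*$ satisfies $\varphi(x,v')\le\gamma_k$. By the Minkowski–Radon inequality, $u=\delta_0v'+(1-\delta_0)v''$ with $\varphi(x,v'')\le\gamma_k$. For $\delta=(1-a)\delta_0$,
$$(x,u)-\delta(x,v)=\delta_0a(x,v_*)+(1-\delta_0)(x,v'').$$
The gauge of this vector is at most $\delta_0a\psi+(1-\delta_0)\gamma_k=\gamma_k-\delta\bar\gamma$. ∎

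**Proof of Proposition 6.** Suppose $\psi_k(x(k))\le\gamma_{k-1}\le1$, which holds at $k_0$. By (3), also $\psi_k(x(k))\le L\|x(k)\|$, so $\psi_k(x(k))\le\bar\gamma_k$ and Lemma 5 applies. The selected pair satisfies $\varphi_k(x(k),u(k))\le\gamma_k\le1$. Now (3) gives the two inclusions and $\psi_{k+1}(x(k+1))\le\gamma_k$. ∎

**Proof of Theorem 7.** (i) By Proposition 6, $\|x(k+1)\|\le b\gamma_k$. We may therefore assume $\gamma_k>0$, and then all earlier levels are positive. For $j<t\le k$, put $e_t=1-\gamma_t/\bar\gamma_t\ge0$. By (4),
$$\gamma_k\le\gamma_j\prod_{t=j+1}^k(1-e_t)\le L\|x(j)\|\exp\Big(-\sum_{t=j+1}^ke_t\Big).\tag{9}$$
Call $s$ a *reset* if $\bar\gamma_s<\gamma_{s-1}$. At a reset $\bar\gamma_s=L\|x(s)\|$, so $\psi_s(x(s))\le\bar\gamma_s/2$ by (3). Then (6) gives
$$e_s\ge a/2.\tag{10}$$

*Windows without a reset.* Let $j\le h<t\le k$ and $T=t-h$, and suppose that $(h,t]$ contains no reset. Let $(y_s,v_s)$ be any admissible path from $x(h)/\bar\gamma_h\in F_h$, and put $\omega_s=\delta^{s-h}\bar\gamma_h$. We claim that
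$$\psi_s\big(x(s)-\omega_sy_s\big)\le\bar\gamma_s-\omega_s\qquad(h\le s\le t).\tag{11}$$
For $s=h$ both sides vanish. Suppose (11) holds at some $s<t$. Choose $w$ with $\varphi_s(x(s)-\omega_sy_s,w)\le\bar\gamma_s-\omega_s$, and set $v=\omega_sv_s+w$. Since $\varphi_s(y_s,v_s)\le1$, sublinearity gives $\varphi_s(x(s),v)\le\bar\gamma_s$. Thus (5) applies to the bracket in
$$(x(s),u(s))-\delta\omega_s(y_s,v_s)=\big[(x(s),u(s))-\delta(x(s),v)\big]+\delta\big(x(s)-\omega_sy_s,\,w\big).$$
The value of $\varphi_s$ at this vector is therefore at most
$$(\gamma_s-\delta\bar\gamma_s)+\delta(\bar\gamma_s-\omega_s)=\gamma_s-\omega_{s+1}.$$
Its image under $f_s$ is $x(s+1)-\omega_{s+1}y_{s+1}$. Since $\bar\gamma_{s+1}=\gamma_s$, inequality (3) gives (11) at $s+1$.

At $s=t$, (11) implies $\psi_t(x(t))\le\bar\gamma_t-\omega_t(1-\psi_t(y_t))$. Take the infimum over paths, use $\omega_t\ge\delta^T\bar\gamma_t$, and apply (6). The result is
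$$e_t\ge a\delta^T\big(1-\mu(t-T,T)\big).\tag{12}$$

*Summation.* Let $g_t$ be the maximum in (7), attained at $T_t$. If $(t-T_t,t]$ contains no reset, then $t$ is not a reset, and $e_t\ge ag_t$ by (12). Otherwise, assign $t$ to a reset $s$ in that interval. In that case $j<s\le t$ and $g_t\le\delta^{t-s+1}$. The values $g_t$ assigned to one reset thus sum to at most $\delta/(1-\delta)\le1$. With (10), this gives $\sum e_t\ge\frac a2\sum g_t$, and (9) proves (7).

(ii) Under (a), $g_t\ge\delta^T(1-\bar\mu)$ for $t\ge j+T$. Hence (c) holds with
$$\rho=\exp\big(-a\delta^T(1-\bar\mu)/2\big),\qquad C=bL\rho^{-T}.$$
Statement (c) implies (b), because closed-loop trajectories are admissible paths and $\mathbb X$ is bounded.

Assume (b), and take $T$ corresponding to $\eta=r/2$. One admissible step takes any $x\in F_k$ into $F_{k+1}\cap\mathbb X$. After $T$ more steps, (3) gives $\mu(k,T+1)\le1/2$. This is (a).

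(iii) Reach $S_{\sigma(k+N)}$ in $N$ steps by Assumption 4. From $y\in\gamma S_{\sigma(t)}$ with $0<\gamma\le1$, the input $\gamma\kappa_{\sigma(t)}(y/\gamma,\theta(t))$ is admissible and leads into $\gamma\lambda_tS_{\sigma(t+1)}$. From $y=0$ use the zero input. After $M$ such steps, the state lies in $\lambda S_{\sigma(k+N+M)}$. By (3), $\mu(k,N+M)\le\lambda$. ∎

**Proof of Lemma 8.** For $y\in X_i$ and $\theta\in\Theta_{i|k}$, write $y=z_i+\alpha_is$ with $s=\sum_j\zeta_j\bar s_i^j$, and $\theta=\sum_l\eta_l\bar\theta_i^l$, using convex weights. Define
$$\Pi_i(y,\theta)=\sum_{j,l}\zeta_j\eta_lu_i^{j,l}+\beta_i\kappa_{\sigma(k+i)}(s,\theta).$$
This input lies in $\mathbb U$ by (8). Either $B$ is constant or $u_i^{j,l}$ does not depend on $l$. In both cases the successor of $y$ equals
$$\sum_{j,l}\zeta_j\eta_lp_i^{j,l}+\beta_i\big(A(\theta)s+B(\theta)\kappa_{\sigma(k+i)}(s,\theta)\big),$$
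which lies in $X_{i+1}\cap\mathbb X$ by (8) and convexity. Hence (2) holds. The set $Z_k$ is a projection of a polyhedron, so it is closed and convex.

Call a stage *terminal* if $z_i=0$, $\alpha_i=\beta_i=1$ and $u_i^{j,l}=0$. Two consecutive terminal stages satisfy the second line of (8). Making all stages terminal proves item 2 of Assumption 4.

Now take a solution at time $k$ and any $x^+\in X_1$. If $N=1$, then $x^+\in S_{\sigma(k+1)}\subseteq F_{k+1}$. If $N\ge2$, construct a solution from $x^+$ at time $k+1$ as follows. Use $\Pi_1(x^+,\theta(k+1))$ as first input, move stages $2,\dots,N-1$ forward, and append two terminal stages. The first appended cross section contains the old $X_N$. Each new scheduling vertex is a convex combination of the old ones, and we use the same combination of the old vertex inputs. All constraints are preserved, which proves item 1. Repeating this construction gives an admissible path whose state after $N$ steps lies in the original $X_N$, which proves item 3. These constructions also preserve the reduced form.

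Finally, let $B$ be constant. Replacing $u_i^{j,l}$ by $u_i^{j,l}+\beta_i\kappa_{\sigma(k+i)}(\bar s_i^j,\bar\theta_i^l)$, and then $\beta_i$ by $0$, preserves (8). So the variables $\beta_i$ do not change $Z_k$. ∎

**Proof of Lemma 9.** Put $\tau=\varepsilon\Delta/\nu$. Since $D$ is a polytope, $d^\star$ exists and lies in its relative interior. For $y\in D$, the derivative of the objective along $y-d^\star$ vanishes, so
$$\sum_{j\in I}\frac{s_j(y)}{s_j(d^\star)}=|I|+\frac{c^\top(y-d^\star)}{\tau}.$$
The left-hand side is nonnegative, which gives $c^\top d^\star\le c^\top y+\varepsilon\Delta$. The right-hand side is at most $\nu+\nu/\varepsilon=1/\delta$, which gives $s_j(d^\star)\ge\delta s_j(y)$ for every $j\in I$. Therefore $(d^\star-\delta y)/(1-\delta)$ lies in the affine hull of $D$ and has nonnegative slacks. It belongs to $D$. ∎

**Proof of Theorem 11.** For plain records, the definition of $P_i$ gives
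$$Z_k=\{(x,u)\mid u\in\mathbb U,\ f_k(x,u)\in P_{\sigma(k+1)}\}.\tag{13}$$
For any other record, $Z_k$ contains the right-hand side, as one sees by taking convex combinations of vertex inputs. The shift in the proof of Lemma 8 applies to every point of $X_1$ and every next value of $\theta$. Hence the $P_i$ form an $(M,1)$-sequence, and $P_{\sigma(k)}\subseteq F_k$ for every record.

*Necessity.* Start the controller at time $i$ from a vertex of $P_i$, with a plain record that follows the given sequence in item 1, or any signal in $\Theta'$ in item 2. By (13), the trajectory stays in the sets $P_{\sigma(k)}$. It converges to the origin, so it enters an interior.

*Sufficiency.* Let $\Sigma_i$ denote either the sets $P_i$ or the sets $S_i$, with indices modulo $M$. Scaled invariance inputs do not increase the gauge, so every extension of a releasing word also releases. We claim that there are $T\ge1$ and $\eta,\eta_0\in(0,1)$ with the following property. For each vertex of each $\Sigma_i$ and each segment $\theta_0,\dots,\theta_{T-1}$ of a signal under consideration, some word $\vartheta$ of length $T$ releases the vertex with final gauge at most $1-\eta_0$, and
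$$\theta_t=\eta\vartheta_t+(1-\eta)\theta_t',\qquad\theta_t'\in\Theta.\tag{14}$$

In item 1, König's lemma gives a length $T$ at which all vertex words release all vertices. There are finitely many such words, so they have a common margin $\eta_0$. Write $\theta_t$ as a convex combination of vertices of $\Theta$, let $\vartheta_t$ be a vertex of largest weight, and take $\eta=1/(2q)$. In item 2, choose one releasing word for each vertex and extend these words to a common length. Compactness of $\Theta'$ gives an $\eta$ for which (14) holds for all $\theta_t\in\Theta'$ and $\vartheta_t\in\Theta$. This proves the claim.

Let $y_t$ be the releasing trajectory. We construct a trajectory along $\theta$ of the form $x_t=\eta^ty_t+(1-\eta^t)w_t$ with $w_t\in\Sigma_{i+t}$. It starts at $x_0=y_0$. By (14),
$$A(\theta_t)x_t=\eta^{t+1}A(\vartheta_t)y_t+\eta^t(1-\eta)A(\theta_t')y_t+(1-\eta^t)A(\theta_t)w_t.$$
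The three weights sum to one. Use them to combine the releasing input for the first term with invariance inputs for the other two. The resulting input lies in $\mathbb U$ and preserves the stated form. Thus $\psi_{\Sigma_{i+T}}(x_T)\le1-\eta^T\eta_0$.

Convex combinations extend this bound from the vertices to all of $\Sigma_i$. These trajectories are admissible, and every feasible state can reach $S_{\sigma(k+N)}\subseteq\Sigma_{k+N}$ in $N$ steps. Therefore $\mu(k,N+T)\le1-\eta^T\eta_0$, and Theorem 7 applies. ∎

**Proof of Proposition 13.** Let the state have coordinates $x_0,\dots,x_{m+1}$, with unit vectors $\mathbf e_0,\dots,\mathbf e_{m+1}$. Call $x_0,\dots,x_m$ the *bins*. Put $Bu=\sum_{i=1}^mu_i(\mathbf e_i-\mathbf e_0)$. Let $\Theta$ be a simplex whose vertices correspond to the $2m+2$ maps
$$A_jx=x_j\mathbf e_0+(\mathbf 1^\top x-x_j)\mathbf e_{m+1},\qquad A_j'x=(\mathbf 1^\top x-x_j)\mathbf e_0,\qquad0\le j\le m.$$
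Let $\mathbb X=S_0$ be the unit ball of the $1$-norm, and let $\mathbb U=[-1,1]^m$. Each column of these maps is zero or a unit vector, so $u=0$ makes $S_0$ invariant. The family consists of the plain records that use $A'_{j(t)}$ at the times $t_i$ and $A_{j(t)}$ at all other times, with arbitrary indices $j(t)$.

(1) Let $k=t_{i-1}$, $y\in F_k$ and $c=\mathbf 1^\top y-y_{j(k)}$. The coordinates of every successor of $y$ sum to $c$, and some successor lies in $\mathbb X$. Thus $|c|\le1$. For each $j\le m$, some input in $\mathbb U$ turns $c\mathbf e_0$ into $c\mathbf e_j$. Since $A_j\mathbf e_j=\mathbf e_0$, there is an admissible path with $y_t=c\mathbf e_{j(t)}$ for $k<t\le t_i$. As $A_j'\mathbf e_j=0$, every positive multiple of $(y_{t_i},0)$ lies in $Z_{t_i}$. Hence $\psi_{t_i}(y_{t_i})=0$.

(2) Let $x(0)=\mathbf e_{m+1}$. Under a causal controller, $x(t)$ is determined before $j(t)$ is chosen. Let $j(t)$ be the index of a smallest bin of $x(t)$, and put $w_i=\mathbf 1^\top x(t_i+1)$. Then $w_0=1$.

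At time $t_{i-1}+1$, the bins sum to $w_{i-1}$. Each of the next $T_i-1$ steps preserves $\mathbf 1^\top x$ and replaces the sum of the bins by the smallest bin, whatever the input. The smallest bin at time $t_i$ is therefore at most $(m+1)^{-T_i}w_{i-1}$. The step at time $t_i$ subtracts exactly this bin from $\mathbf 1^\top x$, so
$$w_i\ge\big(1-(m+1)^{-T_i}\big)w_{i-1}.$$
The claim follows from $\|x\|\ge\mathbf 1^\top x/(m+2)$. ∎

**Proof of Proposition 14.** Let $E=\mathbb R\times(\mathbb R^2)^{3n}$, with elements $\xi=(\xi_0;\xi_1,\dots,\xi_{3n})$, and let $\mathbf e=(1;0,\dots,0)$. Define $n+8$ linear maps on $E$.

- For each of the eight signed $2\times2$ permutation matrices $g$, a *shift* moves the content of position $p$ to position $p+1$, for $1\le p<3n$, and discards the old $\xi_{3n}$. It applies $g$ to the vectors arriving at positions $n+1$ and $2n+1$. It then adds $(\xi_0/n,0)$ at each of the positions $1,\dots,n$ and sets $\xi_0$ to zero.
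- For each $i\in\{1,\dots,n\}$, a *collection* maps $\xi$ to $\big(\sum_{p=1}^n\mathbf 1^\top\xi_{2n+p}-\frac12\mathbf 1^\top\xi_{2n+i}\big)\mathbf e$.

Let $\hat A(\theta)$ be their convex combination, with $\theta$ in a simplex. Set $A(\theta)=\operatorname{diag}(\hat A(\theta),\hat A(\theta)^\top,2)$, and let $B$ be the last unit vector. Take the unit cube for $\mathbb X$, and $\mathbb U=[-2,2]$.

(1) All $n+8$ maps are nonexpansive in the $1$-norm. Let $S_0$ be the product of the unit $1$-norm ball of $E$, the unit $\infty$-norm ball of $E$, and $[-1,1]$. It is invariant under $u=-2x_{n_x}$. The epigraph of its gauge has a linear description with $O(n)$ auxiliary variables and inequalities. The reduced form of (8) therefore has $O(Nqn)=O(Nn^2)$ variables and constraints.

Consider a product of $6n+2$ of the maps. Any $3n+1$ consecutive shifts give zero, so a nonzero product contains two collections with only shifts between them. After the first collection, the state is $c\mathbf e$. If no shift follows, the second gives zero. Otherwise the shifts create $n$ packets of norm $|c|/n$ in consecutive positions. At the second collection, either a packet has been or is discarded, or the packets occupy positions $2n+1,\dots,3n$ and one of them is halved. The product therefore has induced $1$-norm at most $1-1/(2n)$.

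This bound extends to products of convex combinations, and to the transposes in the $\infty$-norm. Hence $\mu(k,N+6n+2)\le1-1/(2n)$ for every record, and Theorem 7 applies.

(2) We first prove the following claim. *Let $R_0,R_1,\dots$ be polytopic PC-sets in $E$ whose diameters tend to zero. If all $n+8$ maps send $R_k$ into $R_{k+1}$ for every $k$, then some $R_k$ has at least $2^n$ vertices.*

Let $c_k=\max\{c\mid c\mathbf e\in R_k\}>0$. Since $c_k\to0$, there is $k$ with $c_{k+2n+2}<c_k$. Put $R=R_{k+n+1}$. For $v\in R$, put $m_p=\|v_{n+p}\|_1$, $1\le p\le n$.

Under $n$ shifts, the vectors $v_{n+p}$ arrive at position $2n+1$ at different times. We can therefore choose the shifts so that all these vectors become nonnegative. Following them by a suitable collection shows that
$$\sum_pm_p-\tfrac12\min_pm_p\le c_{k+2n+2}<c_k\qquad\text{for all }v\in R.\tag{15}$$

For $\pi\in\{1,2\}^n$, let $h_\pi(v)=\sum_p(v_{n+p})_{\pi_p}$. Starting from $c_k\mathbf e$, suitable $n+1$ shifts place $c_k/n$ in component $\pi_p$ of position $n+p$, for every $p$. So some vertex $v$ of $R$ satisfies $h_\pi(v)\ge c_k$. By (15),
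$$\sum_p\big|(v_{n+p})_{3-\pi_p}\big|\le\sum_pm_p-h_\pi(v)<\tfrac12\min_pm_p.$$
Thus $\pi_p$ is the index of the component of $v_{n+p}$ with strictly larger modulus. The vertex determines $\pi$, which proves the claim.

Now take an $(M,\lambda)$-sequence with $\lambda<1$, where we may assume $\lambda>0$. Let $S_i'$ be the projection of $S_i$ that deletes the last coordinate, and put $W_k=\lambda^{\lfloor k/M\rfloor}S'_{\sigma(k)}$ for $k\in\mathbb Z$. The input does not affect the remaining coordinates, so
$$\operatorname{diag}(\hat A(\theta),\hat A(\theta)^\top)W_k\subseteq W_{k+1}\qquad\text{for all }\theta\in\Theta.$$
The projections of $W_k$, $k\ge0$, onto the first copy of $E$ satisfy the claim. Projection does not increase the number of vertices, so some $S_i$ has at least $2^n$ vertices.

The sections $Y_k=\{\xi\mid(0,\xi)\in W_k\}$ satisfy $\hat A(\theta)^\top Y_k\subseteq Y_{k+1}$. Their polars therefore satisfy $\hat A(\theta)Y_{k+1}^\circ\subseteq Y_k^\circ$, and the claim applies to $R_k=Y_{-k}^\circ$. Hence some $Y_k$, and thus some $S_i'$, has at least $2^n$ facets. Fourier–Motzkin elimination of one coordinate at most squares the number of facets, so $S_i$ has at least $2^{n/2}$ facets. ∎
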